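# A short induction proof of the mean square rates of stochastic approximation consensus over fixed digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Tang and Li (2018) on the mean square convergence rate of stochastic approximation consensus. The network is a fixed digraph containing a spanning tree, the noises form a martingale difference sequence with bounded second moments, and the step size has order $t^{-\gamma}$ with $\gamma\in(0.5,1]$. The proof is a single induction based on the convexity of the squared Euclidean norm. It needs no Jordan form, Lyapunov equation or estimate of time-varying products. For $\gamma=1$, it also halves their sufficient step size threshold for the rate $O(t^{-1})$. We then derive mean square limit bounds for balanced, strongly connected digraphs with uncorrelated channels.

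**Keywords:** Consensus; Stochastic approximation; Martingale difference sequence; Convergence rate; Convexity

## 1. Introduction

When the nodes of a network exchange noisy messages, decreasing step sizes allow them to agree in spite of the noise. Conditions for the convergence of such stochastic approximation (SA) consensus algorithms were established in [2,3], and rates for leader-following networks in [4]. Tang and Li [1] treated all fixed digraphs containing a spanning tree. Their main theorem [1, Theorem 3.1] bounds the mean square consensus error in terms of the step size and the Laplacian spectrum.

The obstacle is that a step of the algorithm need not contract the Euclidean norm of the error, and the Laplacian need not be diagonalizable. In [1], the error equation is solved in closed form and put in Jordan form. Derivatives of the resulting products are then estimated, and weighted sums are compared with integrals.

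The shortest earlier route we know comes from linear SA; see [5] and the survey of Chen and Maguluri [6]. One solves a Lyapunov equation to construct a weighted norm, and expands one step in that norm. After absorbing the second-order drift term, one solves a scalar recursion, for instance by Chung's lemma [7], and returns to the Euclidean norm. For step sizes $g/t$, Chen, Devraj, Bušić and Meyn [8] obtained precise covariance asymptotics and the critical eigenvalue threshold $1/2$. Recently, Chandak [9] gave an elementary analysis for maps that contract in a given norm, using the auxiliary noise averages of Bravo and Cominetti [10].

Here we stay in the Euclidean norm and strengthen the induction hypothesis instead. A small consensus step is a convex combination of the identity and one fixed matrix $P$. We bound $E\|P^k\delta(t)\|^2$ for all $k\ge0$ at once, where $\delta(t)$ is the consensus error. The bounds for $k$ and $k+1$ at time $t$ give the bound for $k$ at time $t+1$. Our contribution has two parts.

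- For fixed digraphs with a spanning tree, this induction proves [1, Theorem 3.1] under its original assumptions, with a better exponent condition when $\gamma=1$. No weighted norm is constructed and no second-order drift term appears. The one auxiliary lemma says that a matrix of spectral radius less than one has bounded powers, and we include its brief proof.
- For balanced, strongly connected digraphs with uncorrelated channels, we recover the limit bounds of [1, Theorems 3.2–3.4] by one application of Chung's argument. One divergence statement there needs a nondegenerate noise, which we make explicit.

The novelty we claim is the first proof, and not the threshold $1/2$. Its ingredients also have precedents. The convex combination is the Krasnosel'skiĭ–Mann form of the iteration [11], and it is applied to linear SA in [6], the closest work, together with a Lyapunov equation. Induction on a bound of the form $B/t$ is standard [7,12]. Controlling all powers of a matrix together goes back at least to Rota and Strang [13]. We do not know of an earlier use of the simultaneous induction below.

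Section 2 describes the model, Section 3 states the results, Section 4 gives two examples on their scope, and Section 5 concludes. The proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, $I$ is the identity, and $\mathbf 1$ is the all-ones vector. The symbols $O$, $o$ and $\Theta$ refer to $t\to\infty$.

## 2. Problem formulation

Let $\mathcal G$ be a digraph on $N\ge2$ nodes with weights $a_{ij}\ge0$, where $a_{ij}>0$ means that node $i$ receives from node $j$. Its Laplacian is $L=\operatorname{diag}(\sum_j a_{ij})-[a_{ij}]$.

As in [1], we use the following standard facts [14]. If $\mathcal G$ contains a spanning tree, then $0$ is an algebraically simple eigenvalue of $L$, all other eigenvalues have positive real parts, and there is a unique probability vector $\pi$ with $\pi^TL=0$. Put

$$
\lambda_2^*=\min\{\operatorname{Re}\mu:\ \mu\ne0\text{ is an eigenvalue of }L\},\qquad J=\mathbf 1\pi^T .
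$$

Then $J^2=J$ and $JL=LJ=0$.

Starting from a deterministic state, the nodes update by

$$
x_i(t+1)=x_i(t)+a(t)\sum_j a_{ij}\big(x_j(t)+\omega_{ji}(t)-x_i(t)\big),\qquad t\ge0, \tag{1}
$$

with deterministic step sizes $a(t)>0$. Stack the states into $X(t)$ and the noises $\omega_{ji}(t)$ into $W(t)$. Let $\Sigma$ be the matrix defined by $(\Sigma W)_i=\sum_j a_{ij}\omega_{ji}$. The consensus error $\delta(t)=(I-J)X(t)$ satisfies

$$
\delta(t+1)=(I-a(t)L)\delta(t)+a(t)\xi(t),\qquad J\delta(t)=0, \tag{2}
$$

where $\xi(t)=(I-J)\Sigma W(t)$. We seek the rate at which $E\|\delta(t)\|^2$ tends to zero.

## 3. Main results

The assumptions and their labels are those of [1].

1. **Topology.**
   - (A1a) $\mathcal G$ contains a spanning tree.
   - (A1b) $\mathcal G$ is strongly connected and balanced, that is, $\sum_j a_{ij}=\sum_j a_{ji}$ for every $i$.
2. **Step sizes.**
   - (A2) For some $\gamma\in(0.5,1]$, $0<\alpha\le\beta<\infty$ and $T_0>0$, we have $\alpha t^{-\gamma}\le a(t)\le\beta t^{-\gamma}$ whenever $t\ge T_0$.
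3. **Noises.**
   - (A3a) $\{W(t)\}$ is a martingale difference sequence with $\sigma_W^2=\sup_t E\|W(t)\|^2<\infty$.
   - (A3b) $E(W(t)W^T(t))$ is diagonal for every $t$.

### 3.1. Mean square convergence

**Theorem 3.1.** *Under (A1a), (A2) and (A3a), algorithm (1) has the following rates.*

*(i) If $\gamma\in(0.5,1)$, then $E\|\delta(t)\|^2=O(t^{-\gamma})$.*

*(ii) If $\gamma=1$, then $E\|\delta(t)\|^2=O(t^{-p})$ for every $p\in(0,1]$ with $p<2\lambda_2^*\alpha$. In particular, the rate is $O(t^{-1})$ when $\lambda_2^*\alpha>1/2$.*

**Remark 3.1.** This contains all of [1, Theorem 3.1], whose part (i) is the same. Part (ii) there asserts the rate $O(t^{-1})$ if $\lambda_2^*\alpha>1$, and the rate $O(t^{-\lambda\alpha})$ for each $\lambda\in(0,\lambda_2^*)$ if $\lambda_2^*\alpha\le1$. These are the cases $p=1$ and $p=\lambda\alpha$ above.

### 3.2. Graph-related limit bounds

Under (A1b), $\pi=\mathbf 1/N$, and $\widehat L=(L+L^T)/2$ is the Laplacian of a connected undirected graph [15]. Write its eigenvalues as $0<\hat\lambda_2\le\dots\le\hat\lambda_N$. Let $\chi=1$ if $\gamma=1$ and $\chi=0$ otherwise, and set

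$$
d=2\hat\lambda_2\alpha-\chi,\qquad \tilde d=2\hat\lambda_N\beta-\chi,
$$

$$
C_1=\frac{N-1}{N}\,\sigma_W^2\max_{i,j}a_{ij}^2,\qquad
\widetilde C_1=\frac{N-1}{N}\inf_t\sum_{i,j}a_{ij}^2E\omega_{ji}^2(t).
$$

**Theorem 3.2.** *Under (A1b), (A2), (A3a) and (A3b), algorithm (1) satisfies the following bounds.*

*(i) If $d>0$, then $\limsup_{t\to\infty}t^\gamma E\|\delta(t)\|^2\le C_1\beta^2/d$.*

*(ii) If $d\le0$, then $E\|\delta(t)\|^2=O(t^{-p})$ for every $p\in(0,2\hat\lambda_2\alpha)$. If $d=0$, then also $\limsup_{t\to\infty}t(\ln t)^{-1}E\|\delta(t)\|^2\le C_1\beta^2$.*

*(iii) If $\tilde d>0$, then $\liminf_{t\to\infty}t^\gamma E\|\delta(t)\|^2\ge\widetilde C_1\alpha^2/\tilde d$. If $\tilde d\le0$ and $\widetilde C_1>0$, then $tE\|\delta(t)\|^2\to\infty$.*

**Remark 3.2.** Connected undirected graphs are included, with $\widehat L=L$. Theorem 3.2 gives the bounds (5), (6), (9)–(11), (13) and (14) of [1], and shows that the upper limits in its (7), (8) and (12) are zero. It gives (15) of [1] when $\widetilde C_1>0$. Some such condition is necessary, since zero noise and equal initial states give $\delta\equiv0$.

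## 4. Examples

Both examples are computed by hand.

**Example 4.1 (the inequality $p<2\lambda_2^*\alpha$ must be strict).** Take the directed path $1\to2\to3$ with unit weights, so that $\lambda_2^*=1$. Let the noise vanish, let $X(0)=(0,1,0)^T$, and let $a(t)=\alpha/\max\{t,1\}$ with $0<\alpha\le1/2$. Then $\delta_1=0$ and

$$
\delta_2(t)=\prod_{s<t}(1-a(s))=\Theta(t^{-\alpha}),\qquad
\frac{\delta_3(t)}{\delta_2(t)}=\sum_{s<t}\frac{a(s)}{1-a(s)}=\Theta(\ln t).
$$

Hence $\|\delta(t)\|^2=\Theta(t^{-2\alpha}\ln^2t)$, and Theorem 3.1(ii) cannot be extended to $p=2\lambda_2^*\alpha$ in general.

**Example 4.2 (sample paths need more than (A3a)).** We do not reprove the separate sample path result [1, Theorem 3.5], whose part (i) needs a stronger noise assumption than the one stated.

Take two nodes with $a_{12}=a_{21}=1$ and $a(t)=(t+1)^{-\gamma}$, where $\gamma\in(0.5,1)$. For $t\ge1$, let the $\omega_{21}(t)$ be independent, equal to $\pm\sqrt t$ with probability $1/(2t)$ each, and zero otherwise. Let all other noises vanish. Then (A3a) holds.

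The iterated logarithm in [1, (16)] is $O(\ln t)$ here. That bound would therefore make $\|\delta(t)\|$, and by (2) also $\|a(t)\xi(t)\|$, almost surely $O(t^{-\gamma/2}\sqrt{\ln t})$. But the second Borel–Cantelli lemma shows that, almost surely, $\|a(t)\xi(t)\|=a(t)\sqrt{t/2}$ infinitely often. This is a contradiction, because $1/2-\gamma>-\gamma/2$.

## 5. Conclusions

For a fixed digraph with a spanning tree, the mean square rates under (A2) and (A3a) follow from convexity and one induction over all powers of a fixed matrix. The argument uses the fact that every step is built from the same Laplacian. Whether it has a counterpart for switching topologies is left open.

## Appendix

The following textbook fact is proved for completeness.

**Lemma A.1.** *If the eigenvalues $m_1,\dots,m_N$ of an $N\times N$ matrix $M$, listed with multiplicity, all have modulus less than one, then $\sup_{k\ge0}\|M^k\|<\infty$.*

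**Proof.** Let $Q_j=\prod_{i\le j}(M-m_iI)$. Then $Q_0=I$, and $Q_N=0$ by the Cayley–Hamilton theorem. Since $M^{k+1}Q_{j-1}=m_jM^kQ_{j-1}+M^kQ_j$ and $|m_j|<1$, boundedness of $(M^kQ_j)_k$ implies boundedness of $(M^kQ_{j-1})_k$. Descend from $j=N$ to $j=1$. ∎

**Proof of Theorem 3.1.** In case (i), put $p=\gamma$. In both cases, (A2) gives $ta(t)\ge\alpha t^{1-\gamma}$ for $t\ge T_0$, so we can choose $0<\varepsilon<\kappa<2\lambda_2^*$ with

$$
(\kappa-\varepsilon)a(t)\ge p/t\quad\text{for all large }t. \tag{A.1}
$$

Since $|1-h\mu|^2=1-2h\operatorname{Re}\mu+h^2|\mu|^2$, we can fix a small $h>0$ such that $|1-h\mu|^2<r:=1-h\kappa$ for every nonzero eigenvalue $\mu$ of $L$. Let

$$
P=I-hL-J .
$$

This matrix annihilates $\mathbf 1$ and equals $I-hL$ on the complementary invariant subspace $\ker J$. Its eigenvalues are therefore $0$ and the numbers $1-h\mu$. Lemma A.1, applied to $P/\sqrt r$, gives a constant $K$ with $\|P^k\|^2\le Kr^k$ for all $k\ge0$.

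Fix an integer $T\ge T_0$ such that (A.1) and $a(t)\le h$ hold for $t\ge T$. Put $\sigma^2=\sup_tE\|\xi(t)\|^2<\infty$ and $B=K\max\{T^pE\|\delta(T)\|^2,\ \sigma^2\beta/\varepsilon\}$. We prove by induction on $t\ge T$ that

$$
E\|P^k\delta(t)\|^2\le B\,r^k\,t^{-p}\qquad\text{for all }k\ge0. \tag{A.2}
$$

The case $k=0$ is the theorem.

For $t=T$, (A.2) holds by the choice of $B$. Assume it at time $t$, and write $a=a(t)$ and $\theta=a/h\in(0,1]$. Equation (2) reads

$$
\delta(t+1)=(1-\theta)\delta(t)+\theta P\delta(t)+a\xi(t).
$$

Multiply by $P^k$ and take mean squares. The cross term with $\xi(t)$ vanishes by (A3a), because $\delta(t)$ is an affine function of $W(0),\dots,W(t-1)$. By convexity of $\|\cdot\|^2$,

$$
\begin{aligned}
E\|P^k\delta(t+1)\|^2
&\le(1-\theta)E\|P^k\delta(t)\|^2+\theta E\|P^{k+1}\delta(t)\|^2+K\sigma^2r^ka^2\\
&\le Br^kt^{-p}\,(1-\theta+\theta r+\varepsilon a)\\
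&=Br^kt^{-p}\,\big(1-(\kappa-\varepsilon)a\big)\\
&\le Br^k(t+1)^{-p}.
\end{aligned}
$$

The second line uses (A.2) for $k$ and $k+1$, together with $K\sigma^2a\le K\sigma^2\beta t^{-p}\le\varepsilon Bt^{-p}$. The last line uses (A.1) and Bernoulli's inequality $1-p/t\le(1+1/t)^{-p}$. This completes the induction. ∎

**Remark A.1.** The induction controls $\sup_k r^{-k}E\|P^k\delta(t)\|^2$. With the supremum inside the expectation, this would be the mean square of a Rota–Strang type norm [13]. Such a norm need not come from an inner product, and general norms are what lead to smoothing in [6] and to auxiliary iterates in [9]. With the supremum outside, Euclidean orthogonality applies to each $k$ separately.

**Proof of Theorem 3.2.** We follow Chung's comparison argument [7]. Write $e(t)=E\|\delta(t)\|^2$. By (2) and (A3a),

$$
e(t+1)=e(t)-2a(t)E\big(\delta^T(t)\widehat L\delta(t)\big)+a^2(t)\big(E\|L\delta(t)\|^2+E\|\xi(t)\|^2\big).
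$$

Since $\delta(t)\perp\mathbf 1$, we have $\hat\lambda_2e(t)\le E(\delta^T(t)\widehat L\delta(t))\le\hat\lambda_Ne(t)$. By (A3b), $\Sigma W(t)$ has uncorrelated components. Also, $I-J$ is an orthogonal projection with diagonal entries $(N-1)/N$. Hence

$$
E\|\xi(t)\|^2=\frac{N-1}{N}\sum_{i,j}a_{ij}^2E\omega_{ji}^2(t)\in[\widetilde C_1,C_1].
$$

Put $w(t)=t^\gamma e(t)$. Multiplying by $(t+1)^\gamma$ and using (A2), we obtain for large $t$

$$
w(t+1)\le\big(1-dt^{-\gamma}+\eta(t)\big)w(t)+C_1\beta^2t^{-\gamma}+\eta(t), \tag{A.3}
$$

$$
w(t+1)\ge\big(1-\tilde dt^{-\gamma}-\eta(t)\big)w(t)+\widetilde C_1\alpha^2t^{-\gamma}. \tag{A.4}
$$

Here $\eta(t)\ge0$ is $O(t^{-1})$ if $\gamma<1$ and $O(t^{-2})$ if $\gamma=1$. In both cases $\eta(t)=o(t^{-\gamma})$.

(i) Take $b\in(0,d)$ and $c>C_1\beta^2$. For large $t$, (A.3) gives

$$
w(t+1)-c/b\le(1-bt^{-\gamma})\big(w(t)-c/b\big). \tag{A.5}
$$

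The factors $1-bt^{-\gamma}$ eventually lie in $(0,1)$, and their product tends to zero. Thus $\limsup w(t)\le c/b$. Let $b\uparrow d$ and $c\downarrow C_1\beta^2$.

(ii) Here $\gamma=1$. If $Lu=\mu u$ with $\mu\ne0$ and $\|u\|=1$, then $\mathbf 1^Tu=0$, so $\operatorname{Re}\mu=\bar u^T\widehat Lu\ge\hat\lambda_2$. Thus $\lambda_2^*\ge\hat\lambda_2$, and Theorem 3.1 gives the first assertion.

If $d=0$, that assertion with $p=1/2$ shows that $\eta(t)w(t)=O(t^{-3/2})$. Summing (A.3) then gives $w(t)\le C_1\beta^2\ln t+O(1)$.

(iii) Take $b>\max\{\tilde d,0\}$ and $c=\widetilde C_1\alpha^2$. By (A.4), inequality (A.5) holds in the reverse direction for large $t$. Hence $\liminf w(t)\ge c/b$. Letting $b\downarrow\max\{\tilde d,0\}$ proves both assertions. ∎
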